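# The cheapest anti-projection of a matrix-valued time series with common stochastic trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Giannerini, Goracci and Trapani remove the stochastic trends of a matrix-valued time series by projecting away a whole row or column loading space. Removing a few row directions and a few column directions together can be far cheaper, and may be the only way to leave any data. We ask whether the cheapest such anti-projection can be estimated when the form of the trends is unknown. We show that it can be read from two second moment matrices, computed by a globally convergent iteration. Their spectra separate at the numbers of directions to be removed if and only if a pervasiveness condition holds, and their leading eigenvectors are then $T$-consistent. The dimensions and the number of trends may grow at any speed, and cross-sectional dependence and endogeneity are unrestricted. Under a multifactor error structure, one linear regression refines the rate. Uniqueness alone does not give these results: an $h\times h$ series can have a unique bilinear cointegrating relation which no estimator recovers faster than $T^{-1/(2^{h-2}+1)}$.

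## 1. Introduction

Consider a $p_1\times p_2$ time series with an integrated and a stationary component,

$$X_t=S_t+N_t,\qquad S_t=\varepsilon_1+\dots+\varepsilon_t,\qquad 1\le t\le T, \tag{1}$$

where $\{(\varepsilon_t,N_t)\}$ is stationary. Chen, Giannerini, Goracci and Trapani (2025), henceforth CGGT, study the case

$$S_t=R_1F_{1,t}C_1',\qquad N_t=R_0F_{0,t}C_0'+E_t, \tag{2}$$

with factor matrices of fixed size. Their main device is an *anti-projection*: the data are multiplied by the projector on the orthogonal complement of $C_1$, or of $R_1$, and the trends disappear.

Every direction removed in this way is lost for the analysis of $N_t$, so one would like to remove few. Suppose that we remove a space $U$ of $a$ row directions and a space $V$ of $b$ column directions, at a cost $\alpha a+\beta b$. Which pair makes $U_\perp X_tV_\perp$ stationary at the least cost? Can this pair be computed from the data, and is it estimated superconsistently? We answer these questions for (1), without assuming (2).

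### Matrix-valued cointegration: a brief literature review

Models for integrated matrix-valued series typically impose a Kronecker product on one of two spaces. CGGT, extending Bai (2004), impose it on the trend loadings, as do Jiang et al. (2026) and Lopetuso and Caporin (2026). Li and Xiao (2024) and Hecq et al. (2024) impose it on the cointegrating space, in fixed dimensions. In both cases the specification dictates which directions to remove. Sums of one-way factor structures are studied by Yuan et al. (2023) for stationary data. Lam and Cen (2024) allow nonstationary row and column effects, whose loadings are known.

Our question has a well-studied algebraic counterpart. The least value of $a+b$ is the noncommutative rank of the matrix space in which $S_t$ moves (Fortin and Reutenauer, 2004). When that space is given exactly, the rank can be computed by operator scaling (Garg et al., 2020), or from a quadratic matrix equation of free probability (Hoffmann et al., 2023).

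The closest work is Franks et al. (2023), who also recover the subspaces. They threshold the scaling matrices, and prove that an approximate solution is near the exact one when its error is exponentially small in the size of the input. We borrow their thresholding argument, and a weighted form of the equation in Hoffmann et al. (2023). These guarantees do not cover (1). Here the noise is only $T^{-1/2}$ times the signal, the dimensions can be arbitrarily larger than $T$, and the sample moments of $S_t$ remain random in the limit.

### The structure of (1)

Two examples show what is gained by working on both sides. First, let

$$S_t=\begin{pmatrix}w_{1,t}&w_{2,t}&0\\0&0&w_{3,t}\\0&0&w_{4,t}\end{pmatrix}, \tag{3}$$

with four independent random walks. This is an admissible $F_{1,t}$ for CGGT, since its row and column long-run covariances are positive definite. A one-sided anti-projection must remove three directions. Deleting the first row and the last column removes two.

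Second, let rows be countries and columns be indicators. Give each indicator $a$ global trends and each country $b$ domestic trends:

$$S_t=R_1G_t'+H_tC_1', \tag{4}$$

where $G_t$ is $p_2\times a$, $H_t$ is $p_1\times b$, and $a,b\ge1$. There are now $ap_2+bp_1-ab$ common trends, possibly many more than $T$. A one-sided anti-projection must remove everything, whereas $a+b$ directions suffice. The trends in (1) may mix both patterns, in unknown coordinates.

### The estimation methodology

The obvious estimator alternates between the two sides: remove the current $V$, estimate $U$ by principal components, and reverse the roles. We show that it can stop at spaces orthogonal to the true ones, even without noise.

We therefore damp directions instead of deleting them. Define $M_R$ and $M_C$ as the positive semidefinite solution of

$$M_R=\frac{1}{\alpha p_1p_2T}\sum_{t=1}^TX_t(I+M_C)^{-1}X_t',\qquad M_C=\frac{1}{\beta p_1p_2T}\sum_{t=1}^TX_t'(I+M_R)^{-1}X_t. \tag{5}$$

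We call this a *soft anti-projection*. It is a regularised version of the flip-flop equations for a Kronecker covariance (Dutilleul, 1999; Wiesel, 2012). Iterating from $M_C=0$, the first step gives a multiple of the flattened covariance matrix of CGGT.

We make three contributions.

1. Exactly $a$ eigenvalues of $M_R$ and $b$ of $M_C$ grow like $T$, and the others have a bounded sum, where $(a,b)$ is the cheapest size. Our pervasiveness condition is necessary as well as sufficient for this (Theorem 3).
2. The leading eigenvectors estimate $(U,V)$ at the rate $T^{-1}$, which is optimal under our assumptions (Theorem 4). The proof uses a new perturbation inequality whose constant does not involve the dimensions (Theorem 2). With multifactor errors, the refined rate that CGGT state for (2) extends to general trends, including (4) (Theorem 5).
3. An anti-projection can be the only one of its size, and tie for the least cost, without being estimable superconsistently (Theorem 1).

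Section 2 gives the assumptions, Section 3 the results, and Section 4 concludes. Technical lemmas and proofs are in the appendices.

NOTATION. For a subspace $U$, or a matrix spanning it, $\Pi_U$ is the orthogonal projector and $U_\perp=I-\Pi_U$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\lambda_j$ for the $j$-th largest eigenvalue, with $\lambda_0=\infty$. For sequences of matrices, $\langle y,z\rangle=\sum_t\operatorname{tr}(y_tz_t')$ and $|z|^2=\langle z,z\rangle$; products such as $AzB$ are taken term by term. A linear map $\mathcal K$ on $p_1\times p_2$ matrices is identified with its matrix acting on $\operatorname{Vec}$. Finally, $p_{1\wedge2}=\min\{p_1,p_2\}$.

## 2. Model and assumptions

Limits are taken as $T\to\infty$. The dimensions and the law of the process may depend on $T$, while the prices $\alpha,\beta>0$ are fixed. Let $\mathcal S$ be the smallest linear space containing $\varepsilon_t$ almost surely.

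**Definition.** A pair of subspaces $U\subseteq\mathbb R^{p_1}$, $V\subseteq\mathbb R^{p_2}$ has *size* $(a,b)=(\dim U,\dim V)$ and *cost* $\alpha a+\beta b$. It is an *anti-projection* if $U_\perp ZV_\perp=0$ for all $Z\in\mathcal S$. A size is a *corner* if, at some prices, all the cheapest anti-projections have that size.

The next fact is known; see Franks et al. (2023) and Hirai and Sakabe (2024).

**Lemma 1.** *Each corner is the size of exactly one anti-projection. If $(U,V)$ and $(\bar U,\bar V)$ are cheapest at price ratios $\alpha/\beta<\bar\alpha/\bar\beta$ respectively, then $\bar U\subseteq U$ and $V\subseteq\bar V$.*

**Assumption 1.** (i) $\{(\varepsilon_t,N_t)\}$ is strictly stationary, with mean zero and finite fourth moments. (ii) There is a constant $c_0$ such that any four entries $y^1,\dots,y^4$ of this process satisfy

$$\sum_j(1+|j|)\,|\operatorname{Cov}(y^1_0,y^2_j)|\le c_0,\qquad\sum_{j,k,l}|\operatorname{cum}(y^1_0,y^2_j,y^3_k,y^4_l)|\le c_0 .$$

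(iii) The long-run covariance $\Omega$ of $\operatorname{Vec}\varepsilon_t$ has range $\operatorname{Vec}\mathcal S$.

The sums run over time only. Thus $N_t$ may contain any number of strong factors, and may be correlated with the trends. CGGT leave such correlation open in their discussion of error correction models. On the other hand, they need only $2+\delta$ moments of $\varepsilon_t$. Part (iii) excludes over-differencing.

Put

$$L(\mathcal K)=\frac{\operatorname{tr}(\mathcal K\Omega\mathcal K')}{p_1p_2},\qquad L(\bar U,\bar V)=L(\bar V_\perp\otimes\bar U_\perp).$$

The second quantity is the average long-run variance that survives the removal of $(\bar U,\bar V)$. It vanishes exactly at anti-projections. Given a size $(a,b)$, call a pair of subspaces a *rival* if it has a different size and costs at most $\alpha a+\beta b$.

**Assumption 2.** (i) There is an anti-projection $(U,V)$ whose size $(a,b)$ does not depend on $T$. (ii) There is $\delta>0$ such that, for all large $T$, every rival has $L(\bar U,\bar V)\ge\delta$.

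Part (ii) plays the role of the usual condition that factors are pervasive. It says nothing about other pairs of size $(a,b)$. It holds in the following cases.

*Fixed dimensions and a fixed law.* By compactness, it holds whenever the cheapest size is unique. If $\alpha/\beta$ is irrational, it is therefore no restriction at all.

*Model (2),* with $R_1'R_1=p_1I$, $C_1'C_1=p_2I$ and a fixed law of $F_{1,t}$. The matrix $R_1'\bar U_\perp R_1/p_1$ dominates a projector of corank at most $\dim\bar U$, and similarly for the columns. Hence the assumption is inherited from $F_{1,t}$.

*Model (4),* with the same normalisation and independent standard random walks as entries of $G_t$ and $H_t$. A pair of size $(\bar a,\bar b)$ has

$$L(\bar U,\bar V)\ge(a-\bar a)_+(1-\bar b/p_2)+(b-\bar b)_+(1-\bar a/p_1).$$

Every rival has $\bar a<a$ or $\bar b<b$. So the assumption holds at all prices when $p_{1\wedge2}\to\infty$.

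The last assumption is needed only for the refined rate.

**Assumption 3.** We have $p_{1\wedge2}\to\infty$, and:

(i) $U_\perp N_tV_\perp=R_0F_{0,t}C_0'+E_t$, where $F_{0,t}$ has fixed size $h_R\times h_C$. The loadings are non-random, with $R_0'R_0=p_1I$, $C_0'C_0=p_2I$, $\Pi_UR_0=0$ and $\Pi_VC_0=0$. Both $T^{-1}\sum_tF_{0,t}F_{0,t}'$ and $T^{-1}\sum_tF_{0,t}'F_{0,t}$ converge in probability to positive definite matrices.

(ii) $\{E_t\}$ has mean zero and is independent of $\{\varepsilon_t\}$. Also $\mathbb E\|E_t\|^2\le c_0(p_1+p_2)$, and the covariance matrix of all the entries of $E_1,\dots,E_T$ has norm at most $c_0$.

(iii) Let $\mathcal MZ=Z-\Pi_{R_0}Z\Pi_{C_0}$ and $\mathcal J_{A,B}Z=\mathcal M(AZV_\perp+U_\perp ZB')$. For all $A=U_\perp A\Pi_U$ and $B=V_\perp B\Pi_V$,

$$L(\mathcal J_{A,B})\ge\delta(\|A\|_F^2+\|B\|_F^2).$$

Only the block $U_\perp N_tV_\perp$ is restricted. Part (iii) says that the trends which leak through a slightly wrong anti-projection cannot be mistaken for the stationary factors. In (4) it holds for every $R_0$ and $C_0$, because the left side is at least $\|A\|_F^2(p_2-b-h_C)/p_2+\|B\|_F^2(p_1-a-h_R)/p_1$.

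## 3. Estimation

We first give the negative results, then the estimator and its refinement, and finally the estimation of $(a,b)$.

### 3.1. Preliminary theory: negative results

#### 3.1.1. Iterated anti-projection

In (3), at equal prices, the cheapest anti-projection has size $(1,1)$ and satisfies Assumption 2. Start from the leading eigenvector of $\sum_tX_t'X_t$ as an estimate $\bar V$. Then alternately take $\bar U$ from the leading eigenvector of $\sum_tX_t\bar V_\perp X_t'$, and $\bar V$ from that of $\sum_tX_t'\bar U_\perp X_t$.

**Lemma 2.** *Let $X_t=S_t$ be given by (3), with Gaussian increments of standard deviations $\sigma^2,1,\sigma,1$. Let $\pi_{T,\sigma}$ be the probability that every iterate $\bar U$ is orthogonal to $U$ and every iterate $\bar V$ is orthogonal to $V$. Then $\lim_{\sigma\to\infty}\liminf_{T\to\infty}\pi_{T,\sigma}=1$.*

#### 3.1.2. Identification without superconsistency

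**Theorem 1.** *In each case below there are two Gaussian models satisfying Assumption 1, each with exactly one anti-projection $(U,V)$ of the stated size, such that every estimator $\check U$ satisfies*

$$\mathbb P\big(\|\Pi_{\check U}-\Pi_U\|\ge T^{-1/q}/6\big)\ge1/4$$

*in at least one of them.*

*(i) $p_1=p_2=h\ge3$ is odd, the size is $(1,h-1)$, and $q=h$. There are two trends, and no anti-projection has a smaller value of $a+b$.*

*(ii) $p_1=p_2=h\ge3$, the size is $(h-1,h-1)$, and $q=2^{h-2}+1$.*

*(iii) $p_1\ge2$ and $p_2$ are arbitrary, the size is $(1,0)$, and $q=1$. Assumption 2 and parts (i) and (ii) of Assumption 3 hold.*

In case (ii) there is a single stationary combination $u'X_tv$, up to scale. For a $10\times10$ series it cannot be located faster than $T^{-1/257}$. Case (i) shows that ties in cost cannot be allowed in what follows. Case (iii) shows that $T^{-1}$ is the best general rate at a corner, and that Assumption 3(iii) cannot be dropped.

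### 3.2. Inferential theory based on soft anti-projections

For a pair of size $(a,b)$, write

$$d(\bar U,\bar V)=\max\{\|\Pi_{\bar U}-\Pi_U\|,\ \|\Pi_{\bar V}-\Pi_V\|\}.$$

#### 3.2.1. An identification inequality

At a corner, the trend that survives a wrong anti-projection is at least proportional to the error. The result is deterministic.

**Theorem 2.** *Let $(U,V)$ have size $(a,b)$, and let $z$ be a finite sequence of matrices with $U_\perp zV_\perp=0$. Suppose that $|\bar U_\perp z\bar V_\perp|\ge\sigma>0$ for every rival. Then every pair of size $(a,b)$ satisfies*

$$d(\bar U,\bar V)\le\frac{|\bar U_\perp z\bar V_\perp|}{\sigma}\sum_{j=0}^{a+b-1}\Big(\frac{|z|}{\sigma}\Big)^j .$$

The constant involves neither the dimensions nor the length of the sequence.

#### 3.2.2. Estimation of $U$ and $V$

For equal prices, existence and uniqueness in (5) are a case of the theorem of Helton et al. (2007). We record a quantitative version. Let

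$$\Lambda=\frac{\sum_t\|X_t\|_F^2}{\min\{\alpha,\beta\}\,p_1p_2T}.$$

**Lemma 3.** *For any data, (5) has a unique positive semidefinite solution. After $k$ sweeps through the two equations, starting from $M_C=0$, both iterates are within $\Lambda^2\{\Lambda/(1+\Lambda)\}^{2k-2}$ of it in spectral norm.*

The next theorem characterises the cheapest anti-projection by an eigenvalue gap, as Chamberlain and Rothschild (1983) did for approximate factor structures.

**Theorem 3.** *Let Assumptions 1 and 2(i) hold. Then Assumption 2(ii) holds if and only if*

$$\frac{T}{\lambda_a(M_R)}+\frac{T}{\lambda_b(M_C)}+\sum_{j>a}\lambda_j(M_R)+\sum_{j>b}\lambda_j(M_C)=O_P(1). \tag{6}$$

The equations (5) do not contain $a$ or $b$, so they select the cheapest size without any search over subspaces. The reason is that they minimise a criterion in which damping a row or column direction by the factor $1/T$ costs about $\alpha\log T$ or $\beta\log T$.

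Let $\hat U$ and $\hat V$ be spanned by the leading $a$ eigenvectors of $M_R$ and the leading $b$ eigenvectors of $M_C$. Put $\hat X_t=\hat U_\perp X_t\hat V_\perp$.

**Theorem 4.** *Let Assumptions 1 and 2 hold. Then*

$$d(\hat U,\hat V)=O_P\Big(\frac1T\Big),\qquad\frac{1}{p_1p_2T}\sum_{t=1}^T\|\hat X_t-U_\perp N_tV_\perp\|_F^2=O_P\Big(\frac1T\Big).$$

No relation between $p_1$, $p_2$, $\dim\mathcal S$ and $T$ is required. Since $\Lambda=O_P(T)$, Lemma 3 gives a numerical error below one after $O_P(T\log T)$ sweeps. The eigenvalue gap is of order $T$, so such an error leaves these rates unchanged.

#### 3.2.3. Refined estimation under a multifactor error structure

As in CGGT, the trend-free data can be used to remove the stationary factors. Let $\hat R_0$ and $\hat C_0$ be the leading $h_R$ and $h_C$ eigenvectors of

$$M_{R,\perp}=\frac1{p_1p_2T}\sum_t\hat X_t\hat X_t',\qquad M_{C,\perp}=\frac1{p_1p_2T}\sum_t\hat X_t'\hat X_t,$$

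and put $\hat{\mathcal M}Z=Z-\Pi_{\hat R_0}Z\Pi_{\hat C_0}$. Let $(\tilde A,\tilde B)$ solve the linear least squares problem

$$\min_{A,B}\sum_t\big\|\hat{\mathcal M}\big(\hat X_t-AX_t\hat V_\perp-\hat U_\perp X_tB'\big)\big\|_F^2 \tag{7}$$

over $A=\hat U_\perp A\Pi_{\hat U}$ and $B=\hat V_\perp B\Pi_{\hat V}$. This is one Gauss–Newton step. Let $\tilde U$ and $\tilde V$ be the ranges of $\Pi_{\hat U}+\tilde A$ and $\Pi_{\hat V}+\tilde B$.

**Theorem 5.** *Let Assumptions 1–3 hold. Then*

$$d(\tilde U,\tilde V)=O_P\Big(\frac{1}{p_{1\wedge2}^{1/2}\,T}\Big)+O_P\Big(\frac1{T^2}\Big).$$

After normalisation, this is the order of the larger of the row and column bounds in Theorem 4 of CGGT. Here the trends need not have the form (2), and their number may diverge.

### 3.3. Estimation of the number of directions

Let $\hat a$ and $\hat b$ count the eigenvalues of $M_R$ and $M_C$ above $T^{1/2}$. With $\epsilon=p_{1\wedge2}^{-1/2}+T^{-1}$, let $\hat h_R$ and $\hat h_C$ count the eigenvalues of $M_{R,\perp}$ and $M_{C,\perp}$ above $\epsilon^{1/2}$.

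**Theorem 6.** *Under Assumptions 1 and 2, $\mathbb P\{(\hat a,\hat b)=(a,b)\}\to1$. Under Assumptions 1–3, also $\mathbb P\{(\hat h_R,\hat h_C)=(h_R,h_C)\}\to1$. Theorems 4 and 5 remain true with the estimated numbers.*

Suppose the aim is to minimise $a+b$, and the minimum is known to be at most $h$. At prices $(h+1,h+2)$ the cost is $(h+1)(a+b)+b$, so the cheapest size is unique and minimises $a+b$. Under Assumptions 1 and 2, $\hat a+\hat b$ then estimates the noncommutative rank of $\mathcal S$ consistently. In fixed dimensions, finitely many price ratios recover the whole chain in Lemma 1.

## 4. Conclusions

Every integrated matrix-valued series has a canonical chain of cheapest anti-projections, whether or not it has a Kronecker structure. Each pervasive member of bounded size can be estimated superconsistently, in any dimension, from one fixed-point computation. Nothing comparable holds for an arbitrary prescribed size. Estimation can be as slow as in Theorem 1. Moreover, the construction in part (ii) of that theorem shows that deciding whether a size is attainable includes the real solvability of homogeneous quadratic equations, which is NP-hard (Hillar and Lim, 2013).

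Our results have limits. Being a corner is sufficient for superconsistency but not necessary. For instance, reduced ranks $(r_1,r_2)$ in the model of Li and Xiao (2024) give a corner only when $r_1/p_1+r_2/p_2>1$. Our constants grow rapidly with $a+b$ and near ties in cost, and we have not studied finite-sample behaviour. We do not derive limiting distributions, or a lower bound matching Theorem 5.

## References

Bai, J. (2004). Estimating cross-section common stochastic trends in nonstationary panel data. *J. Econometrics* 122, 137–183.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. *Econometrica* 51, 1281–1304.

Chen, R., S. Giannerini, G. Goracci and L. Trapani (2025). Inference in matrix-valued time series with common stochastic trends and multifactor error structure. arXiv:2501.01925.

Dutilleul, P. (1999). The MLE algorithm for the matrix normal distribution. *J. Stat. Comput. Simul.* 64, 105–123.

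Fortin, M. and C. Reutenauer (2004). Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. *Sém. Lothar. Combin.* 52, B52f.

Franks, C., T. Soma and M. X. Goemans (2023). Shrunk subspaces via operator Sinkhorn iteration. *Proc. SODA*; arXiv:2207.08311.

Garg, A., L. Gurvits, R. Oliveira and A. Wigderson (2020). Operator scaling: theory and applications. *Found. Comput. Math.* 20, 223–290.

Hecq, A., I. Ricardo and I. Wilms (2024). Detecting cointegrating relations in non-stationary matrix-valued time series. arXiv:2411.05601.

Helton, J. W., R. Rashidi Far and R. Speicher (2007). Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *Int. Math. Res. Not.*

Hillar, C. J. and L.-H. Lim (2013). Most tensor problems are NP-hard. *J. ACM* 60, article 45.

Hirai, H. and K. Sakabe (2024). Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *Proc. FOCS*.

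Hoffmann, J., T. Mai and R. Speicher (2023). Computing the noncommutative inner rank by means of operator-valued free probability theory. arXiv:2308.03667.

Jiang, H., Y. Li and Z. Gao (2026). Split-and-conquer: distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.

Lam, C. and Z. Cen (2024). Matrix-valued factor model with time-varying main effects. arXiv:2406.00128.

Li, Z. and H. Xiao (2024). Cointegrated matrix autoregression models. arXiv:2409.10860.

Lopetuso, E. and M. Caporin (2026). The cointegrated matrix autoregressive model. arXiv:2604.00723.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60, 6182–6189.

Yu, Y., T. Wang and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102, 315–323.

Yuan, C., Z. Gao, X. He, W. Huang and J. Guo (2023). Two-way dynamic factor models for high-dimensional matrix-valued time series. *J. R. Stat. Soc. B* 85, 1517–1537.

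## Appendix A. Technical lemmas

Write $x_t,s_t,n_t$ for $X_t,S_t,N_t$ divided by $T\sqrt{p_1p_2}$. For a square matrix $A$, put

$$[A]=\min_{c\in\mathbb R}\{|c|+\|A-cI\|_F\}.$$

For a linear map, let $[\mathcal K]$ be the infimum of $\sum_i[A_i][B_i]$ over the representations $\mathcal KZ=\sum_iA_iZB_i$. Both norms are submultiplicative, are unchanged by transposition, and dominate the spectral norm. Also $[A]\le\|A\|_F$ and $[U_\perp]\le1+\sqrt{\dim U}$.

We use the Davis–Kahan theorem in the following form (Yu et al., 2015). For symmetric $A$ and $B$, the projectors on their leading $k$ eigenvectors differ, in Frobenius norm, by at most $\sqrt{8k}\,\|A-B\|/\{\lambda_k(A)-\lambda_{k+1}(A)\}$.

**Lemma A.1.** *If every entry of a random $p_1p_2\times p_1p_2$ matrix $\Gamma$ has $L_2$ norm at most $\eta$, then*

$$\mathbb E\sup_{[\mathcal K]\le1}|\operatorname{tr}(\mathcal K\Gamma)|\le4p_1p_2\eta.$$

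*Proof.* Let $\Gamma_R$ and $\Gamma_C$ be the $p_1\times p_1$ and $p_2\times p_2$ partial traces of $\Gamma$. Expand $(c_2I+B_0)'\otimes(c_1I+A_0)$ into four terms and apply the Cauchy–Schwarz inequality to each. This bounds the supremum by

$$|\operatorname{tr}\Gamma|+\|\Gamma_R\|_F+\|\Gamma_C\|_F+\|\Gamma\|_F.$$

Each term has $L_2$ norm at most $p_1p_2\eta$. For example, $\Gamma_R$ has $p_1^2$ entries, each a sum of $p_2$ entries of $\Gamma$. ∎

**Lemma A.2.** *Under Assumption 1,*

$$|s|^2=O_P(1),\qquad|n|^2=O_P(1/T),\qquad\sup_{[\mathcal K]\le1}|\langle\mathcal Ks,n\rangle|=O_P(1/T).$$

*The last bound also holds with $x$ in place of $s$. For non-random $\mathcal K$, we have $\mathbb E|\mathcal Ks|^2\le L(\mathcal K)+4c_0[\mathcal K]^2/T$.*

*Proof.* Let $u_t$ be an entry of $S_t$ and $v_t$ an entry of $N_t$. Then $|\operatorname{Cov}(u_t,u_r)|\le c_0T$, $|\operatorname{Cov}(u_t,v_r)|\le c_0$ and $\mathbb Ev_t^2\le c_0$. This gives the first two bounds, and $|\mathbb E\sum_tu_tv_t|\le c_0T$. The variance of $\sum_tu_tv_t$ equals

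$$\sum_{t,r}\big\{\operatorname{Cov}(u_t,u_r)\operatorname{Cov}(v_t,v_r)+\operatorname{Cov}(u_t,v_r)\operatorname{Cov}(v_t,u_r)+\operatorname{cum}(u_t,v_t,u_r,v_r)\big\},$$

which is at most $2c_0^2T^2+c_0T$. Lemma A.1 with $\Gamma=\sum_t\operatorname{Vec}S_t(\operatorname{Vec}N_t)'$ gives the third bound. It extends to $x$ because $|\langle\mathcal Kn,n\rangle|\le[\mathcal K]\,|n|^2$.

Finally, the entries of $\operatorname{Var}(\operatorname{Vec}S_t)-t\Omega$ are at most $c_0$ in absolute value. Apply Lemma A.1 to this matrix and the map $\mathcal K'\mathcal K$, and sum over $t$. ∎

**Lemma A.3.** *Let Assumption 1 hold, and fix $H,\delta>0$. Then*

$$\sup\{|\mathcal Ks|^{-1}:\ [\mathcal K]\le H,\ L(\mathcal K)\ge\delta\}=O_P(1).$$

*Proof.* Fix $\kappa\in(0,1/2)$ and put $m=\lfloor\kappa T\rfloor$. Define

$$Y_t=\operatorname{Vec}(S_t-S_{t-m}),\qquad\hat\Omega=\frac1{m(T-m)}\sum_{t>m}Y_tY_t'.$$

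Each entry of $\hat\Omega-\Omega$ has mean at most $c_0/m$ in absolute value. For entries $u_t,v_t$ of $Y_t$, Assumption 1 gives

$$|\operatorname{Cov}(u_t,v_r)|\le c_0m,\qquad\sum_r|\operatorname{Cov}(u_t,v_r)|\le c_0m^2,\qquad\sum_r|\operatorname{cum}(u_t,v_t,u_r,v_r)|\le c_0m^2 .$$

So each entry of $\hat\Omega$ has variance at most $(2c_0^2m+c_0)/(T-m)$.

By Lemma A.1 and Markov's inequality, for large $T$ the following holds with probability at least $1-CH^2\sqrt\kappa/\delta$, where $C$ depends only on $c_0$. Every $\mathcal K$ in the class satisfies $\operatorname{tr}(\mathcal K\hat\Omega\mathcal K')\ge p_1p_2\delta/2$, and hence

$$|\mathcal Ks|^2\ge\frac{1}{4p_1p_2T^2}\sum_{t>m}\|\mathcal KY_t\|^2\ge\frac{m(T-m)\delta}{8T^2}\ge\frac{\kappa\delta}{32}.$$

Since $\kappa$ is arbitrary, the result follows. ∎

The next lemma is an approximate version of taking sums and intersections of anti-projections.

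**Lemma A.4.** *Let $(U,V)$ have size $(a,b)$, with $U_\perp zV_\perp=0$. Let $(\bar U,\bar V)$ be any pair, of size $(\bar a,\bar b)$, and put $\rho=|\bar U_\perp z\bar V_\perp|$. Let $0\le\tau_0<\tau\le1$, and suppose that none of*

$$\Pi_U\bar U_\perp\Pi_U,\qquad U_\perp\Pi_{\bar U}U_\perp,\qquad\Pi_V\bar V_\perp\Pi_V,\qquad V_\perp\Pi_{\bar V}V_\perp$$

*has an eigenvalue in $(\tau_0^2,\tau^2)$. Let $G^-,G^+,H^-,H^+$ be their respective spectral projectors for $[\tau^2,1]$, with ranks $k^-,k^+,l^-,l^+$. Then $k^+-k^-=\bar a-a$, $l^+-l^-=\bar b-b$, and*

$$\max\big\{|G^-z(V_\perp-H^+)|,\ |(U_\perp-G^+)zH^-|\big\}\le\frac{\rho+\tau_0|z|}{\tau}.$$

*Proof.* Let $j$ be the number of singular values of $\Pi_U\Pi_{\bar U}$ above $\sqrt{1-\tau^2}$. Then $k^-=a-j$. The second matrix has the same nonzero eigenvalues as $\Pi_{\bar U}U_\perp\Pi_{\bar U}$, so $k^+=\bar a-j$. The columns are treated in the same way.

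The projector $Z=V_\perp-H^+$ satisfies $\|\Pi_{\bar V}Z\|\le\tau_0$ and $zZ=\Pi_UzZ$. Since $\Pi_U\bar U_\perp\Pi_U\succeq\tau^2G^-$,

$$\tau|G^-zZ|\le|\bar U_\perp zZ|\le|\bar U_\perp z\bar V_\perp Z|+|\bar U_\perp z\Pi_{\bar V}Z|\le\rho+\tau_0|z|.$$

The other bound follows by transposition. ∎

## Appendix B. Proofs

**Proof of Lemma 1.** A pair is an anti-projection exactly when every matrix in $\mathcal S$ maps the orthogonal complement of $V$ into $U$. Hence, if $(U,V)$ and $(\bar U,\bar V)$ are anti-projections, so are $(U+\bar U,V\cap\bar V)$ and $(U\cap\bar U,V+\bar V)$. Their sizes are $(a+k,b-l)$ and $(\bar a-k,\bar b+l)$ for some $k,l\ge0$.

Normalise $\beta=\bar\beta=1$. Optimality gives $\alpha k\ge l\ge\bar\alpha k$. If $\bar\alpha>\alpha$, then $k=l=0$, which is the claimed nesting. If $\bar\alpha=\alpha$, then $(a+k,b-l)$ is also a cheapest size. When that size is unique we again get $k=l=0$, and the two pairs coincide. ∎

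**Proof of Lemma 2.** Here $U$ is the first coordinate axis and $V$ the third. Let $G$ and $H$ be the $2\times2$ matrices of sums of squares and products of $(w_{1,t},w_{2,t})$ and $(w_{3,t},w_{4,t})$. By the functional central limit theorem, the event $\{G_{11}>\operatorname{tr}H,\ H_{11}>G_{22}\}$ has a limiting probability which tends to one with $\sigma$. On it, $\lambda_1(G)>\operatorname{tr}H$ and $\lambda_1(H)>\lambda_2(G)$.

We have $\sum_tX_t'X_t=\operatorname{diag}(G,\operatorname{tr}H)$, so the first $\bar V$ is the leading direction of $G$. Then $\sum_tX_t\bar V_\perp X_t'=\operatorname{diag}(\lambda_2(G),H)$, so $\bar U$ is the leading direction of $H$. Next, $\sum_tX_t'\bar U_\perp X_t=\operatorname{diag}(G,\lambda_2(H))$, which returns the same $\bar V$. Both directions are orthogonal to their targets. ∎

**Proof of Theorem 1.** We construct families indexed by $\xi\in[0,1]$. In cases (i) and (ii), let

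$$X_t=\sum_kA_k(\xi)w_{k,t}+N_t,$$

where the increments of the $w_{k,t}$ and the entries of the $N_t$ are independent standard normal variables.

(i) Take $A_1=I$, and let $A_2(\xi)$ map $(v_1,\dots,v_h)$ to $(v_2,\dots,v_h,\xi^hv_1)$. Since $I\in\mathcal S$, every anti-projection has $a+b\ge h$. In one of size $(1,h-1)$, both $U$ and the complement of $V$ are spanned by the same real eigenvector of $A_2$. As $h$ is odd, the only such vector, up to scale, is $v=(1,\xi,\dots,\xi^{h-1})'$.

(ii) Take a fixed basis of the skew-symmetric matrices, together with the symmetric matrices of the quadratic forms

$$v_1v_{i+1}-v_i^2\quad(2\le i\le h-1),\qquad v_2v_h-\xi^qv_1^2,\qquad v_h^2-\xi^{2q-2}v_1^2 .$$

An anti-projection of size $(h-1,h-1)$ corresponds to nonzero $u,v$ with $u'A_kv=0$ for all $k$. The skew-symmetric matrices force $u$ to be proportional to $v$, so all the forms vanish at $v$. If $v_1=0$, they give $v=0$. If $v_1=1$, the first group gives $v_i=v_2^{2^{i-2}}$ for $i\ge2$. The next form gives $v_2^q=\xi^q$, so $v_2=\xi$ because $q$ is odd. The last form then vanishes. Thus there is exactly one solution.

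(iii) Let $r_0,r_1$ be orthogonal vectors of norm $\sqrt{p_1}$ with bounded entries, and let $c$ be a vector of ones. Put

$$X_t=(r_1+\xi r_0)w_tc'+r_0f_tc'+E_t,$$

where the increments of $w_t$, the $f_t$ and the entries of the $E_t$ are independent standard normal variables. At prices $(1,2)$ the only rival has size $(0,0)$, so Assumption 2 holds with $\delta=1$. Parts (i) and (ii) of Assumption 3 hold with loadings proportional to $U_\perp r_0$ and $c$, and errors $U_\perp E_t$. Given the random walk, changing $\xi$ only shifts $f_t$ by $\xi w_t$.

In each case compare the parameter values $0$ and $\xi=(2T)^{-1/q}$. Conditioning on the random walks bounds the Kullback–Leibler divergence by

$$\tfrac12\sum_{t\le T}t\cdot2\xi^{2q}\le T^2\xi^{2q}=\tfrac14.$$

By Pinsker's inequality, the total variation distance is below $1/2$. The two projectors $\Pi_U$ are at distance at least $\xi/\sqrt{1+\xi^2}>T^{-1/q}/3$, so no estimate is within $T^{-1/q}/6$ of both. The two error probabilities therefore sum to more than $1/2$. ∎

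**Proof of Theorem 2.** The sizes are equal, so the nonzero eigenvalues in Lemma A.4 are the squared sines of the principal angles between $U$ and $\bar U$, and between $V$ and $\bar V$. List the distinct nonzero sines as $\tau_1>\dots>\tau_m$, where $m\le a+b$, and put $\tau_{m+1}=0$. Then $\tau_1=d(\bar U,\bar V)$.

Apply the lemma with $(\tau_0,\tau)=(\tau_{j+1},\tau_j)$. We have $k^+=k^-=k$ and $l^+=l^-=l$, with $(k,l)\ne(0,0)$. The two norms in the lemma are the residuals of the pairs with projectors

$$(\Pi_U-G^-,\ \Pi_V+H^+)\qquad\text{and}\qquad(\Pi_U+G^+,\ \Pi_V-H^-).$$

Their sizes, $(a-k,b+l)$ and $(a+k,b-l)$, differ from $(a,b)$ and average to it. One of the two pairs is therefore a rival, so $\sigma\tau_j\le\rho+|z|\tau_{j+1}$. Iterating from $j=m$ down to $j=1$ gives the result. ∎

**Proof of Lemma 3.** For positive definite $P$ and $Q$, let

$$f(P,Q)=T|P^{1/2}xQ^{1/2}|^2+\alpha D(P)+\beta D(Q),\qquad D(P)=\operatorname{tr}(P-I)-\log\det P. \tag{8}$$

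The terms are nonnegative and $D$ has compact sublevel sets, so $f$ has a minimiser. Its first-order conditions are (5), with

$$P=(I+M_R)^{-1},\qquad Q=(I+M_C)^{-1}. \tag{9}$$

This proves existence.

Every solution and every iterate has norm at most $\Lambda$. Say that $Q$ and $\bar Q$ are $\varrho$-close if $Q\preceq(1+\varrho)\bar Q$ and $\bar Q\preceq(1+\varrho)Q$. The matrices $M_R$ and $\bar M_R$ computed from them are then $\varrho$-close, so $\|M_R-\bar M_R\|\le\varrho\Lambda$. Moreover,

$$I+M_R\preceq I+\bar M_R+\varrho\bar M_R\preceq\Big(1+\frac{\varrho\Lambda}{1+\Lambda}\Big)(I+\bar M_R),$$

and likewise with the roles exchanged. Thus each half-sweep multiplies $\varrho$ by at most $\Lambda/(1+\Lambda)$. The starting value $I$ is $\Lambda$-close to the $Q$ of any solution. The error bound and uniqueness follow. ∎

From now on $P$ and $Q$ are given by (9), so they minimise (8).

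**Proof of Theorem 3.** *Sufficiency.* By Lemmas A.2 and A.3, we can choose $K\ge1$ so that, for large $T$, the following event has probability as close to one as we wish:

$$\begin{gathered}|s|^2\le K,\qquad|n|^2\le K/T,\qquad|\langle\mathcal Ks,n\rangle|\le K[\mathcal K]/T\ \text{ for all }\mathcal K,\\|\bar U_\perp s\bar V_\perp|^2\ge1/K\ \text{ for all rivals.}\end{gathered} \tag{10}$$

We work on this event, with $T$ large. Constants $C$ depend only on $K,\alpha,\beta,a,b$. Put $c_*=\alpha a+\beta b$ and

$$g=T|P^{1/2}xQ^{1/2}|^2=\alpha\operatorname{tr}(I-P)=\beta\operatorname{tr}(I-Q),$$

where the equalities follow from (5). Evaluate $f$ at $(U_\perp+\Pi_U/T,\ V_\perp+\Pi_V/T)$. Since $U_\perp sV_\perp=0$, its first term there is at most $4K$. Hence

$$g+\alpha D(P)+\beta D(Q)\le4K+c_*\log T. \tag{11}$$

For $r\ge0$, let $U_r$ be spanned by the eigenvectors of $P$ with eigenvalues below $e^{-1-r}$. Define $V_r$ from $Q$ in the same way. Since $\lambda-1-\log\lambda\ge(-1-\log\lambda)_+$, we have

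$$(U_r)_\perp\preceq e^{1+r}P,\qquad\int_0^\infty\dim U_r\,dr\le D(P), \tag{12}$$

and similarly for $V_r$.

Set $\ell=\log T-\log\{9e^2K(1+g)\}$, which is positive by (11). For $0\le r\le\ell$,

$$|(U_r)_\perp x(V_{\ell-r})_\perp|^2\le e^{2+\ell}g/T\le1/(9K).$$

Also $|n|^2\le1/(9K)$. The same residual with $s$ in place of $x$ is therefore at most $4/(9K)$, and $(U_r,V_{\ell-r})$ is not a rival. So it either has size $(a,b)$ or costs at least $c_*+\gamma$, where $\gamma>0$ is the distance from $c_*$ to the next larger number $\alpha i+\beta j$ with integers $i,j\ge0$.

Let $\mu$ be the Lebesgue measure of the set of $r\in[0,\ell]$ in the second case. Integrating the cost over $r$ and using (11) and (12) gives $g+c_*\ell+\gamma\mu\le4K+c_*\log T$. That is,

$$g+\gamma\mu\le4K+c_*\log\{9e^2K(1+g)\}.$$

It follows that $g\le C$, $\mu\le C$ and $\ell\ge\log T-C$.

Each of the intervals $[0,\mu+1]$ and $[\ell-\mu-1,\ell]$ contains an $r$ at which the size is $(a,b)$. The first gives

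$$1+\lambda_{a+1}(M_R)\le e^{\mu+2},\qquad1+\lambda_b(M_C)\ge e^{\ell-\mu}.$$

The second gives the same bounds with rows and columns exchanged. Finally,

$$\sum_{j>a}\lambda_j(M_R)\le e^{\mu+2}\operatorname{tr}(I-P)\le C,$$

and likewise for $M_C$. This proves (6).

*Necessity.* Suppose that (6) holds and Assumption 2(ii) fails. Along a subsequence there are non-random rivals, of a fixed size $(\bar a,\bar b)$, with $L(\bar U,\bar V)\to0$. By Lemma A.2, $|\bar U_\perp x\bar V_\perp|=o_P(1)$. We can thus choose a constant $K$, and one sample for each large $T$ in the subsequence, such that this residual tends to zero while $|x|$ and the left side of (6) are at most $K$. The rest of the argument is deterministic.

Since $\hat V_\perp\preceq(1+K)Q$,

$$|\hat U_\perp x\hat V_\perp|^2\le\frac{(1+K)\alpha}{T}\sum_{j>a}\lambda_j(M_R)=O(1/T). \tag{13}$$

Apply Lemma A.4 to $z=x-\hat U_\perp x\hat V_\perp$, with $(\hat U,\hat V)$ in place of $(U,V)$. Here $\rho\to0$, and the four matrices have at most $m=a+b+\bar a+\bar b$ nonzero eigenvalues in total. Choose $\theta\to0$ with $\rho/\theta^m\to0$. For some $j\in\{0,\dots,m\}$, the choice $(\tau_0,\tau)=(\theta^{j+1},\theta^j)$ is admissible. As $G^-z=G^-x$ and $zH^-=xH^-$, we obtain

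$$|G^-x(\hat V_\perp-H^+)|\to0,\qquad|(\hat U_\perp-G^+)xH^-|\to0. \tag{14}$$

Put $w=\sqrt T\,P^{1/2}xQ^{1/2}$. By (5),

$$\sum_tw_tw_t'=\alpha(I-P),\qquad\sum_tw_t'w_t=\beta(I-Q).$$

Let $G$ project on the range of $P^{-1/2}G^-$, a subspace of $\hat U$ of dimension $k^-$. Let $Z$ project on the range of $Q^{-1/2}(\hat V_\perp-H^+)$, which has codimension $l^+$ in the complement of $\hat V$. By (6), $P=O(1/T)$ on $\hat U$ and $Q=O(1/T)$ on $\hat V$. Hence

$$|Gw|^2=\alpha k^--o(1),\qquad|Gw\Pi_{\hat V}|\to0.$$

By (14), we also have

$$GwZ=(\sqrt T\,GP^{1/2})\,G^-x(\hat V_\perp-H^+)\,(Q^{1/2}Z)\to0.$$

On the complement of $\hat V$, the eigenvalues of $I-Q$ are at most $\nu=K/(1+K)$. So $|w(\hat V_\perp-Z)|^2\le\nu\beta l^+$. The projectors $\Pi_{\hat V}$, $Z$ and $\hat V_\perp-Z$ sum to $I$, and therefore

$$\alpha k^-\le\nu\beta l^++o(1).$$

By symmetry, $\beta l^-\le\nu\alpha k^++o(1)$. The rival costs no more than $(a,b)$, so the rank identities in Lemma A.4 give

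$$\alpha k^++\beta l^+\le\alpha k^-+\beta l^-\le\nu(\alpha k^++\beta l^+)+o(1).$$

Since $\nu<1$, all four integers eventually vanish. Then $(\bar a,\bar b)=(a,b)$, a contradiction. ∎

**Proof of Theorem 4.** Work on the event (10), where the left side of (6) is at most $C$. Write $y=\hat U_\perp s\hat V_\perp$ and $d=d(\hat U,\hat V)$. Theorem 2, (13) and the bound on $|n|$ give

$$d\le C|y|\le CT^{-1/2}. \tag{15}$$

We improve this using the eigenvector equations.

Since $d$ is small, $U$ and $V$ are the ranges of $\Pi_{\hat U}+A_0$ and $\Pi_{\hat V}+B_0$, where $A_0=\hat U_\perp A_0\Pi_{\hat U}$, $B_0=\hat V_\perp B_0\Pi_{\hat V}$ and $\|A_0\|_F+\|B_0\|_F\le Cd$. The matrices $\hat U_\perp-A_0$ and $\hat V_\perp-B_0$ annihilate $U$ and $V$. Hence $(\hat U_\perp-A_0)s(\hat V_\perp-B_0)'=0$, that is,

$$y=A_0s\hat V_\perp+\hat U_\perp sB_0'-A_0sB_0'. \tag{16}$$

Let $W_1=P\hat U_\perp$ and $W_2=Q\hat V_\perp$. The eigenvalue bounds give

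$$W_2\succeq\hat V_\perp/C,\qquad\|Q-W_2\|\le C/T,\qquad[W_2]\le1+\|I-W_2\|_F\le C,$$

and the same for $W_1$. By (16),

$$|y|^2/C\le\langle W_1yW_2,s\rangle=\langle W_1A_0sW_2,s\rangle+\langle W_1sB_0'W_2,s\rangle-\langle W_1A_0sB_0'W_2,y\rangle. \tag{17}$$

Put $A=W_1A_0$, so that $A=\hat U_\perp A\Pi_{\hat U}$. Since $M_R$ commutes with $\Pi_{\hat U}$,

$$\langle AxQ,x\rangle=(\alpha/T)\operatorname{tr}(AM_R)=0.$$

Replacing $Q$ by $W_2$ changes the left side by at most $Cd/T$. By (10), so does replacing both copies of $x$ by $s$, because $[A][W_2]\le Cd$. The first term on the right of (17) is thus at most $Cd/T$. The second is bounded in the same way, using $M_C$. The third is at most $Cd^2|y|$ in absolute value. With (15),

$$|y|^2\le C(d/T+d^2|y|)\le C|y|/T.$$

Hence $|y|\le C/T$ and $d\le C/T$. Finally,

$$|\hat U_\perp x\hat V_\perp-U_\perp nV_\perp|\le|y|+2d|n|\le C/T,$$

which is the second claim after rescaling. ∎

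**Proof of Theorem 5.** Recall that $\epsilon=p_{1\wedge2}^{-1/2}+T^{-1}$, and put $e_t=E_t/(T\sqrt{p_1p_2})$. By Assumption 3(ii), $\sum_t\|e_t\|^2=O_P(\epsilon^2/T)$. So, for every sequence $v$,

$$\Big\|\sum_tv_te_t'\Big\|_F+\Big\|\sum_tv_t'e_t\Big\|_F\le|v|\,O_P(\epsilon T^{-1/2}). \tag{18}$$

The same holds for $\bar e=\mathcal Me$, since $\|\bar e_t\|\le2\|e_t\|$.

*Step 1: the stationary loadings.* Let $\mathcal YZ=\hat U_\perp Z\hat V_\perp-U_\perp ZV_\perp$ and $n^0=U_\perp nV_\perp$. Then $\hat U_\perp x\hat V_\perp=n^0+\mathcal Yx$, and $[\mathcal Y]=O_P(1/T)$ by Theorem 4. Thus $|\mathcal Yx|^2=O_P(T^{-2})$. By Lemma A.2, uniformly over unit vectors $u_1,u_2$,

$$u_1'\sum_t(\mathcal Yx_t)(n_t^0)'u_2=\langle U_\perp u_2u_1'(\mathcal Yx)V_\perp,\,n\rangle=O_P(T^{-2}).$$

Together with (18), this gives

$$\Big\|M_{R,\perp}-\frac1{p_1}R_0\Big(\frac1T\sum_tF_{0,t}F_{0,t}'\Big)R_0'\Big\|=O_P(\epsilon), \tag{19}$$

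and similarly for the columns. By the Davis–Kahan theorem, $[\hat{\mathcal M}-\mathcal M]=O_P(\epsilon)$.

*Step 2: the regression.* Define

$$\hat{\mathcal J}_{A,B}Z=\hat{\mathcal M}(AZ\hat V_\perp+\hat U_\perp ZB'),\qquad\hat{\mathcal N}Z=\hat{\mathcal M}(\hat U_\perp Z\hat V_\perp)-\hat{\mathcal J}_{A_0,B_0}Z,$$

and $\mathcal NZ=\mathcal M(U_\perp ZV_\perp)$. Then $[\hat{\mathcal N}-\mathcal N]=O_P(\epsilon)$ and $\mathcal Nn=\bar e$. By (16), the rescaled residual of (7) at $(A_0,B_0)$ is $\hat{\mathcal N}n-\hat{\mathcal M}(A_0sB_0')$.

Put $(A,B)=(\tilde A-A_0,\tilde B-B_0)$, $\Delta^2=\|A\|_F^2+\|B\|_F^2$ and $\hat{\mathcal J}=\hat{\mathcal J}_{A,B}$. Since $|A_0sB_0'|=O_P(T^{-2})$, the normal equations give

$$|\hat{\mathcal J}x|^2=\langle\hat{\mathcal J}x,\hat{\mathcal N}n\rangle+\Delta\,O_P(T^{-2}). \tag{20}$$

Let $A^\circ=U_\perp A\Pi_U$ and $B^\circ=V_\perp B\Pi_V$. They differ from $A$ and $B$ by at most $2d\Delta$ in Frobenius norm. The map $\mathcal J=\mathcal J_{A^\circ,B^\circ}$ satisfies $[\mathcal J]=O(\Delta)$ and $[\hat{\mathcal J}-\mathcal J]=\Delta\,O_P(\epsilon)$. By Assumption 3(iii) and the uniformity in Lemma A.3, $\Delta\le O_P(1)|\mathcal Js|$. Also $|\hat{\mathcal J}x-\mathcal Js|=\Delta\,o_P(1)$. Therefore

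$$\Delta\le O_P(1)\,|\hat{\mathcal J}x|. \tag{21}$$

Apply Lemma A.2 to the map $\hat{\mathcal N}'\hat{\mathcal J}-\mathcal N'\mathcal J$. Since $\mathcal M$ is an orthogonal projector and $\bar e=U_\perp\bar eV_\perp$, we get

$$\langle\hat{\mathcal J}x,\hat{\mathcal N}n\rangle=\operatorname{tr}\Big(A^\circ\sum_tx_t\bar e_t'\Big)+\operatorname{tr}\Big(B^\circ\sum_tx_t'\bar e_t\Big)+\Delta\,O_P(\epsilon/T).$$

Split $x=s+n$ in the two sums. The parts containing $n$ are $O_P(\epsilon/T)$ by (18). For those containing $s$, Assumption 3(ii), applied entry by entry, gives

$$\mathbb E\Big(\Big\|\sum_ts_t\bar e_t'\Big\|_F^2\,\Big|\,s\Big)\le\frac{c_0|s|^2}{p_2T^2},\qquad\mathbb E\Big(\Big\|\sum_ts_t'\bar e_t\Big\|_F^2\,\Big|\,s\Big)\le\frac{c_0|s|^2}{p_1T^2}.$$

The right side of (20) is therefore $\Delta\,O_P(\epsilon/T)$. By (21), $\Delta=O_P(\epsilon/T)$.

Every unit vector of $\tilde U$ has the form $u+\tilde Au$, with $u\in\hat U$ and $\|u\|\le1$. It lies within $\Delta$ of $u+A_0u\in U$. The same holds for the columns, so $d(\tilde U,\tilde V)\le\Delta$. ∎

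**Proof of Theorem 6.** The first claim follows from (6). The second follows from (19), its column analogue and Weyl's inequality. With probability tending to one, the estimators based on the estimated numbers coincide with those based on the true ones, so the rates carry over. ∎
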